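# Feature screening for short documents with an unbounded vocabulary

Claude

*Autonomous unpublished manuscript*

Mutual information screening tuned by BIC is applied to short documents, where nearly all words are rare. Its theory, however, assumes word probabilities bounded away from zero. We ask whether shortness alone makes the method consistent, however large the vocabulary. We find the exact asymptotic probability that a rare irrelevant word is ever selected. It follows that, in a naive Bayes model with $K$ classes and infinitely many words, BIC is strongly consistent exactly when the word probabilities satisfy $\sum_j\theta_j^{(K-1)/2}<\infty$. Finite documents therefore suffice with three or more classes, but not with two. Among thresholds $\gamma\log n+\beta\log\log n$, the smallest for which they suffice is $\log n+\frac{K-3}{2}\log\log n$. For models that vary with $n$, we obtain the sharp condition on document length for selection consistency, with no restriction on dimension or dependence.

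AMS 2000 subject classifications: Primary 62F07; secondary 62H30, 62L10.

Keywords and phrases: BIC, Feature screening, Naive Bayes, Nonlinear renewal theory, Rare words.

## 1. INTRODUCTION

A collection of short documents may use a huge vocabulary although each document contains only a few words. To classify such data, Guan, Shan and Guo [8] applied $L_0$-regularization to the naive Bayes (NB) model. Their method ranks the words by empirical mutual information and cuts the ranking by BIC. They proved that every relevant word is retained when $\log p=o(n)$, provided that the signals and all word probabilities are bounded away from zero. Their theorem on BIC does not address the removal of irrelevant words. Its assumption also makes the expected document length proportional to the vocabulary size $p$, so it excludes short documents.

Related theory is mostly stated in terms of $p$. Sure screening results [6, 11] restrict its growth, and high dimensional versions of BIC [1, 2, 12] use penalties that increase with it. Strong consistency has been proved for Bayesian feature filtering with finitely many features [7]. It has also been proved for Markov order estimation with no prior bound [4, 18], where the candidate models are nested and their penalties grow geometrically. In an infinite vocabulary, by contrast, infinitely many words compete at the same penalty. Cohen and Kontorovich [3] characterized when infinitely many Bernoulli means can be estimated uniformly, but did not consider selection. We know of no corresponding characterization for selection.

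In this article, we ask whether shortness of the documents can replace every assumption on the size of the vocabulary. For BIC, the answer is yes exactly when $K\ge3$. With three classes, the probability that a rare irrelevant word is ever selected is asymptotically proportional to its frequency. The series that governs false selections is then the expected document length itself. We also determine how quickly the length may grow with $n$. For $K=2$ and $K=3$, the chi-square approximation predicts the wrong rate.

Several of our tools are classical. Mixtures of likelihood ratios were used for boundary crossing by Robbins [17], and were combined with nonlinear renewal theory in [14, 19]. Our mixture reweights that of Krichevsky and Trofimov [13]. Comparing Bernoulli streams through the labels of their successes appears in [15]. Our calculation for fixed $n$ counts lattice points in the manner of Hoeffding [10]. The general multinomial tail bounds of [9, 16] lose a power of $\log n$ in the range that matters here.

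Section 2 states the results, Section 3 illustrates them, and Section 4 concludes. The Appendices contain the proofs.

## 2. METHODOLOGY

### 2.1 Model and notations

Let $(X_i,Y_i)$, $i\ge1$, be independent and identically distributed (i.i.d.). The label $Y_i$ equals $k\in\{1,\dots,K\}$ with probability $\pi_k>0$, where $K\ge2$ and $\boldsymbol\pi=(\pi_1,\dots,\pi_K)$ are fixed. The binary vector $X_i$ has finitely or countably many coordinates. Write
$$\theta_{kj}=P(X_{ij}=1\mid Y_i=k),\qquad \theta_j=\sum_k\pi_k\theta_{kj}\in(0,1),\qquad s=\frac{K-1}{2}.$$
The true model $\mathcal M_T$ consists of the words $j$ for which $\theta_{kj}$ depends on $k$. The NB assumption says that the coordinates of $X_i$ are independent given $Y_i$. We impose it only where stated.

Let $D(\cdot\|\cdot)$ be the Kullback–Leibler divergence and $\mathrm{kl}$ its Bernoulli version. The mutual information of word $j$ is $I_j=\sum_k\pi_k\mathrm{kl}(\theta_{kj},\theta_j)$. Suppose that $n_k$ of the first $n$ documents are in class $k$, and that $a_k$ of these contain a given word. Put $m=\sum_ka_k$ and
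$$T(a)=\sum_kn_k\,\mathrm{kl}(a_k/n_k,\,m/n).$$
With maximum likelihood estimators, the screening statistic $T_n=n\hat I$ equals $T(a)$. With the double truncated estimators of [8], it equals $T(a\vee1)$ once every class has appeared, where $a\vee1$ replaces zero counts by ones. All theorems below hold for both versions.

The $L_0$-regularized model is $\widehat{\mathcal M}_n=\{j:n\hat I_j>t_n\}$. We consider thresholds
$$t_n=t(n),\qquad t(x)=\gamma\log x+\beta\log\log x,\qquad\gamma>0,\ \beta\in\mathbb R.\tag{1}$$
Each selected word adds $K-1$ parameters, so BIC is the case $\gamma=s$, $\beta=0$. This agrees with the rule of [8] whenever $\widehat{\mathcal M}_n$ is nonempty, with ties resolved toward the smaller model.

Call $n$ *regular* if $\max_k|n_k-n\pi_k|\le n^{3/5}$. By Hoeffding's inequality, almost surely all large $n$ are regular. Given the labels, the indicators of an irrelevant word of probability $\theta$ are i.i.d. Bernoulli$(\theta)$. We denote this conditional law by $P_\theta$.

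### 2.2 Feature selection from an infinite vocabulary

For $q$ in the probability simplex, let
$$D(q)=D(q\|\boldsymbol\pi),\qquad J(dq)=\prod_{k=1}^Kq_k^{-1/2}\,dq_1\cdots dq_{K-1}.$$
Consider the random walk whose step equals $\log(q_k/\pi_k)$ with probability $q_k$. For almost every $q$ it is nonarithmetic with positive drift $D(q)$. Its overshoot over a high level then converges in law to a continuous variable $R_q$. Put $\nu(q)=Ee^{-R_q}\in(0,1)$.

**Theorem 1.** *For almost every label sequence there is an $N_0$ such that, for each $N\ge N_0$, as $\theta\to0$,*
$$P_\theta(T_n>t_n\text{ for some }n\ge N)\sim\kappa\,\theta^\gamma\{\log(1/\theta)\}^{s-\gamma-\beta},$$
*where*
$$\kappa=\frac{\gamma^{s-\gamma}}{(2\pi)^s}\int\nu(q)D(q)^{\gamma-s}J(dq)\in(0,\infty).$$

For BIC the logarithms cancel, leaving $\kappa\theta^{(K-1)/2}$. If also $K=3$, then $J$ has mass $2\pi$ and $\kappa<1$. Thus a rare irrelevant word is less likely to be selected at any time after $N_0$ than to appear in one given document.

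**Theorem 2.** *Fix the distribution of $(X_1,Y_1)$, and let*
$$\Sigma=\sum_{j\notin\mathcal M_T}\theta_j^\gamma\{\log(e/\theta_j)\}^{s-\gamma-\beta}.$$

(i) *If $\Sigma<\infty$, then almost surely $\widehat{\mathcal M}_n\subset\mathcal M_T$ for all large $n$, and each relevant word is selected for all large $n$.*

(ii) *If $\Sigma=\infty$, the NB assumption holds and $\sup_{j\notin\mathcal M_T}\theta_j<1$, then almost surely $\widehat{\mathcal M}_n\not\subset\mathcal M_T$ infinitely often.*

Call the method *strongly consistent* if almost surely $\widehat{\mathcal M}_n=\mathcal M_T$ for all large $n$. The expected number of distinct words in a document is $\sum_j\theta_j$.

**Corollary 1.** *The threshold (1) is strongly consistent for every distribution with finite $\mathcal M_T$ and $\sum_j\theta_j<\infty$ if and only if either $\gamma>1$, or $\gamma=1$ and $\beta\ge(K-3)/2$. In particular, BIC has this property if and only if $K\ge3$.*

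*In an NB model with finite $\mathcal M_T$ and $\sup_j\theta_j<1$, the minimal threshold*
$$t_n^*=\log n+\frac{K-3}{2}\log\log n\tag{2}$$
*is strongly consistent if and only if documents are almost surely finite.*

The corresponding regularization constant in [8] is $\lambda=t_n^*/n$. It depends on neither $p$ nor the word frequencies.

### 2.3 Feature screening under a length constraint

We now let the vocabulary and the distribution of $X_1$ given $Y_1$ depend on $n$. Define
$$\psi(t)=\begin{cases}t^{-1/4}(\log t)^{-1/2},&K=2,\\(\log t)^{1/2},&K=3,\\t^{s-1},&K\ge4,\end{cases}\qquad\qquad\ell_n=\frac{t_ne^{t_n}}{n\,\psi(t_n)}.$$

**Theorem 3.** *Uniformly over label sequences for which $n$ is regular, as $n\to\infty$,*
$$\sup_{0<\theta<1}\theta^{-1}P_\theta(T_n>t_n)\asymp1/\ell_n.$$
*There is a constant $d^*>0$ such that this order is attained at $\theta_n^*=t_n/(d^*n)$, where $P_{\theta_n^*}(T_n>t_n)\asymp\psi(t_n)e^{-t_n}$.*

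The chi-square tail $P(\chi^2_{K-1}>2t)$ has order $t^{s-1}e^{-t}$. For $K=2,3$, it understates the error probability at $\theta_n^*$ by an unbounded factor. The excess comes from words that are nearly absent from one class.

Let $L_n=\sum_{j\notin\mathcal M_T}\theta_j$ be the expected number of irrelevant words in a document, and let $d_0=|\mathcal M_T|$.

**Theorem 4.**

(i) *If $L_n=o(\ell_n)$, then $P(\widehat{\mathcal M}_n\subset\mathcal M_T)\to1$. If also $1\le d_0<\infty$ and $n\min_{j\in\mathcal M_T}I_j/\log(nd_0)\to\infty$, then $P(\widehat{\mathcal M}_n=\mathcal M_T)\to1$.*

(ii) *There is a $c>0$ such that, for every positive sequence $B_n$, some NB models with $L_n\le B_n$ satisfy $P(\widehat{\mathcal M}_n\subset\mathcal M_T)\le\exp(-cB_n/\ell_n)+o(1)$.*

Hence the condition $L_n=o(\ell_n)$ cannot be relaxed. Table 1 lists the critical lengths.

*Table 1. Order of the critical length $\ell_n$*

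| Classes | BIC | Threshold (2) |
|---|---|---|
| $K=2$ | $n^{-1/2}(\log n)^{5/4}(\log\log n)^{1/2}$ | $(\log n)^{3/4}(\log\log n)^{1/2}$ |
| $K=3$ | $\log n\,(\log\log n)^{-1/2}$ | $\log n\,(\log\log n)^{-1/2}$ |
| $K\ge4$ | $n^{(K-3)/2}(\log n)^{(5-K)/2}$ | $\log n$ |

## 3. ILLUSTRATIVE STUDIES

### 3.1 A competitive method

For an irrelevant word of fixed frequency, Pearson's statistic $X^2$ is asymptotically equivalent to $2T_n$. Dunning [5] observed that $X^2$ overstates the significance of rare words. The next result shows that this is enough to destroy consistency for short documents. Let $\chi^2(q)=\sum_k(q_k-\pi_k)^2/\pi_k$.

**Proposition 1.** *Suppose that $(K-1)D(q)<\chi^2(q)$ for some $q$. Then there are NB models with $L_n\le1$ in which the rule $X^2>(K-1)\log n$ selects an irrelevant word with probability tending to one. The hypothesis holds for every $\boldsymbol\pi$ when $K=3$, and for every $K$ when $\min_k\pi_k$ is small enough.*

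### 3.2 Examples

Consider an infinite NB vocabulary with finite $\mathcal M_T$ and Zipf frequencies $\theta_j\asymp j^{-\alpha}$, $\alpha>0$. By Theorem 2, BIC is strongly consistent if and only if $\alpha(K-1)>2$.

Next suppose that there are $p$ words, and that the irrelevant ones satisfy $\theta_j\le C/j$. Then $L_n=O(\log p)$. For $K\ge5$, under the signal condition of Theorem 4, BIC selects exactly the true model throughout the range $\log p=o(n)$ considered in [8].

The hotline data of [8] have $K=8$ and $n=6{,}806$ training documents. There the BIC threshold is about $30.9$, while (2) is about $14.3$. We have not compared their performance on these data.

## 4. CONCLUDING REMARKS

False selections by mutual information can be controlled through document length alone. BIC provides this control for finite documents when there are at least three classes, and the threshold (2) provides it for every $K$. Two questions remain. The first is to let $K$ grow, or to let some class probabilities vanish. The second is to find the exact condition for strong consistency when words are dependent, where we have proved only that $\Sigma<\infty$ is sufficient.

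## APPENDIX A. TECHNICAL LEMMAS

Positive constants $c,C$ may depend on $K,\boldsymbol\pi,\gamma,\beta$. Put $\rho=\min_k\pi_k/2$. We take $n$ regular and large, so that $n_k\ge\rho n$. For $a\in[0,\infty)^K$ with sum $m$, and $\zeta=n\theta$, define
$$G(a)=mD(a/m),\qquad w(a)=\prod_k(1+a_k)^{-1/2},\qquad h(m)=m\log(m/\zeta)-m+\zeta,$$
with $G(0)=0$. The function $G$ is convex, $\partial_kG=\log\{a_k/(m\pi_k)\}$, and $G\le m/(2\rho)$. We use the standard inequalities
$$2\max_k(q_k-\pi_k)^2\le D(q)\le\chi^2(q),\qquad(\sqrt m-\sqrt\zeta)^2\le h(m)\le(m-\zeta)^2/\zeta,$$
and, for integers $r\ge1$,
$$P_\theta(m\ge r)\le\zeta^r/r!\le(e\zeta/r)^r.\tag{3}$$
Bernoulli sample means $\bar X_l$ form a reverse martingale. Doob's inequality therefore gives $P_\theta(\sup_{l\ge l_0}\bar X_l\ge z)\le e^{-l_0\mathrm{kl}(z,\theta)}$ for $z>\theta$. Together with the lower tail, this yields
$$P_\theta\Big\{\sup_{l\ge l_0}\mathrm{kl}(\bar X_l,\theta)>x\Big\}\le2e^{-l_0x}.\tag{4}$$

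**Lemma 1.**

(i) *$T(a)\le2m/\rho$ and $T(a\vee1)\le\max\{T(a),C\}$. Hence $T_n>t_n$ implies $T(a)>t_n$ and $m>\rho t_n/2$.*

(ii) *If $m\le n^{1/3}$, then $|T(a)-G(a)|\le Cn^{-1/15}$.*

(iii) *If $m,\zeta\le n^{1/3}$, then $P_\theta(a)\asymp w(a)e^{-G(a)-h(m)}$.*

PROOF: With $\hat\pi_k=n_k/n$,
$$T(a)=mD(a/m\|\hat{\boldsymbol\pi})+(n-m)D\Big(\Big(\frac{n_k-a_k}{n-m}\Big)_k\Big\|\hat{\boldsymbol\pi}\Big).$$
The first term is at most $m/\rho$, and equals $G(a)+O(mn^{-2/5})$. Bounding divergence by chi-square shows that the second is at most $m^2/\{\rho(n-m)\}$. This proves (ii), and gives $T(a)\le2m/\rho$ for $m\le n/2$. For larger $m$, use $T(a)\le n\log2$.

If $m<1/\rho$, it follows that $T(a\vee1)\le C$. If $m\ge1/\rho$, move along the segment from $a$ to $a\vee1$. Each moving coordinate has $a_k/n_k\le1/(\rho n)\le m/n$, so
$$\partial_kT=\operatorname{logit}(a_k/n_k)-\operatorname{logit}(m/n)\le0.$$
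This proves (i).

In (iii), the Binomial$(n_k,\theta)$ probability of $a_k$ is the Poisson$(\zeta\pi_k)$ probability multiplied by $\exp\{O(n^{-1/15})\}$. Stirling's formula completes the proof.

**Lemma 2.** *Uniformly in $\theta$, $P_\theta\{T(a)>u\}\le C(1+u)^{K-1}e^{-u}$ for $u\ge0$. If $N$ is large and all $n\ge N$ are regular, then*
$$P_\theta(T_n>t_n\text{ for some }n\ge N)\le CN^{-0.85\gamma}.$$

PROOF: We have $T(a)\le\sum_kn_k\mathrm{kl}(a_k/n_k,\theta)$. The summands are independent. By (4), each is stochastically smaller than $\log2$ plus a standard exponential variable. This gives the first bound.

For $N\le n\le2N$, the count $n_k$ lies in $[\rho N,2N]$. Cover this range by a bounded number of intervals $[l,1.05l]$. By (4), the maximum of the $k$th summand exceeds $u$ with probability at most $Ce^{-u/1.05}$. These maxima are independent, so Markov's inequality gives
$$P_\theta\Big\{\max_{N\le n\le2N}T(a)>u\Big\}\le Ce^{-0.9u}.$$
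Apply Lemma 1(i) and sum over dyadic blocks.

For the remaining lemmas, define
$$\omega(\delta)=\begin{cases}\{\delta/\log(1/\delta)\}^{1/2},&K=2,\\\delta\{\log(1/\delta)\}^{1/2},&K=3,\\\delta,&K\ge4.\end{cases}$$
Then $\psi(u)\asymp u^{s-1/2}\omega(u^{-1/2})$.

**Lemma 3.** *For all small $\delta$, the following hold.*

(i) *For fixed $d_->0$, $\sup_{d\ge d_-}J\{|D-d|\le\delta\}\le C\omega(\delta)$, where $C$ may depend on $d_-$.*

(ii) *For some constant $d^*>0$, $J\{|D-d^*|\le\delta,\ \min_kq_k\ge\delta^{3/2}\}\ge c\,\omega(\delta)$.*

PROOF: Put $\Lambda(y)=\{\log(e+1/|y|)\}^{1/2}$ and $g(y)=y_+^{-1/2}/\Lambda(y)$, where $y_+^{-1/2}$ means zero for $y\le0$. Let $\varphi_K$ be the density of $D$ under $J$.

First let $z$ range over a compact subset of $(0,1)$. Under the measure $x^{-1/2}dx$ on $(0,1)$, the variable $v=\mathrm{kl}(x,z)$ has density at most
$$C\{v^{-1/2}+g(\mathrm{kl}(0,z)-v)\}.\tag{5}$$
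Indeed, each of the two monotone branches contributes $x^{-1/2}/|\partial_xv|$. We always have $|\partial_xv|\ge4|x-z|\ge c\sqrt v$, which handles $x$ bounded away from zero. Near zero, $|\partial_xv|\asymp\log(1/x)$ and $\mathrm{kl}(0,z)-v\asymp x\log(1/x)$, which gives the second term.

Applying (5) at both endpoints, we obtain
$$\varphi_2(y)\le C\Big\{y^{-1/2}+\sum_{k=1}^2g(\log(1/\pi_k)-y)\Big\}.\tag{6}$$
Since $g$ decreases on $(0,\infty)$, integration gives (i) for $K=2$.

For $K\ge3$, write $q=(x,(1-x)q')$ and $\boldsymbol\pi=(\pi_1,(1-\pi_1)\boldsymbol\pi')$, and let $y=D(q'\|\boldsymbol\pi')$. Then $J(dq)=x^{-1/2}(1-x)^{(K-3)/2}dx\,J(dq')$, and
$$D(q)=\mathrm{kl}(x,\pi_1)+(1-x)y=\mathrm{kl}(x,\pi_1e^{f(y)})+f(y),$$
where $f(y)=-\log\{\pi_1+(1-\pi_1)e^{-y}\}$. On the bounded range of $y$ we have $c\le f'\le1$. Extend $f$ from that range to an increasing bi-Lipschitz map of $\mathbb R$. With $d_1=-\log(1-\pi_1)$, (5) gives
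$$\varphi_K(d)\le C\int\big\{(f^{-1}(d)-y)_+^{-1/2}+g(y+d_1-d)\big\}\varphi_{K-1}(y)\,dy,\tag{7}$$
where $\varphi_{K-1}$ refers to $\boldsymbol\pi'$.

For $K=3$, insert (6) into (7). The product with no factor $g$ is a bounded beta integral. Every other product is controlled by the following estimate on a bounded interval:
$$\int g(|y-\alpha|)\,|y-\alpha'|^{-1/2}dy\le C\Lambda(\alpha-\alpha').$$
To verify it, note that the region $|y-\alpha|\le2|\alpha-\alpha'|$ contributes $O(1)$ by scaling. Elsewhere the integrand is at most $C/\{|y-\alpha|\Lambda(y-\alpha)\}$.

Thus $\varphi_3(d)\le C\sum_i\Lambda(d-\alpha_i)$ for finitely many constants $\alpha_i$. This proves (i) for $K=3$, and shows that $\varphi_3\in L^3$. The kernel in (7) is bounded in $L^{3/2}$, uniformly in $d$. By Hölder's inequality and induction, $\varphi_K$ is bounded for $K\ge4$. This completes (i).

For (ii) with $K\ge4$, take $d^*=D(q^*)$ at an interior point $q^*\ne\boldsymbol\pi$, where the gradient of $D$ is nonzero. For $K=2,3$, take $d^*=d_1$, and note that
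$$\eta(x):=d_1-\mathrm{kl}(x,\pi_1)\sim x\log(1/x)\quad\text{as }x\to0.$$
For $K=2$, the interval $\delta^{3/2}\le q_1\le\delta/\{2\log(1/\delta)\}$ suffices. For $K=3$, use the region
$$\delta\le x\le\sqrt\delta,\qquad\eta(x)\le(1-x)y\le\eta(x)+\delta.$$
There $q'$ is close to $\boldsymbol\pi'$. Since $\varphi_2(y)\ge cy^{-1/2}$ near zero, the region has measure at least
$$c\delta\int_\delta^{\sqrt\delta}\frac{dx}{x\sqrt{\log(1/x)}}\ge c\,\omega(\delta).$$

**Lemma 4.** *Let $A(r,u)$ be the sum of $w(a)$ over the nonnegative integer vectors with $r^2\le m<(r+1)^2$ and $u\le G(a)<u+1$. For large $u$ and all integers $r\ge0$, $A(r,u)\le C\psi(u)$.*

PROOF: Call these vectors the shell, and write $q=a/m$.

*Case 1: $r^2\ge u/\rho^2$.* Fix $m$. In the shell, $|a_k-m\pi_k|\le\sqrt{mu}$. Hence $q_k/\pi_k\in[1/2,3/2]$ and $w(a)\le Cm^{-K/2}$.

Let $k$ and $l$ maximize and minimize $q_i/\pi_i$. Then $u/m\le\chi^2(q)\le(q_k/\pi_k-q_l/\pi_l)^2$. So the derivative of $G$ in direction $e_k-e_l$ is at least $c\sqrt{u/m}$. By convexity, a lattice line in that direction contains at most $C\sqrt{m/u}$ shell points with this pair $(k,l)$. At most $C(mu)^{(K-2)/2}$ such lines meet the shell.

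Each $m$ therefore contributes at most $Cm^{-1/2}u^{s-1}$. Summing over the $2r+1$ values of $m$ gives $A(r,u)\le Cu^{s-1}\le C\psi(u)$.

*Case 2: $r^2<u/\rho^2$.* The shell is empty unless $r^2\asymp u$, because $G\le m/(2\rho)$. Call $k$ dominant for $a$ if it maximizes $a_k/\pi_k$. Whenever $m\asymp G(a)\asymp u$, a dominant index satisfies $a_k\ge m\pi_k$ and $\partial_kG(a)\ge G(a)/m$. Consequently
$$c\le\partial_kG(a+xe_k)\le C\ \text{ for }x\ge0,\qquad w(a+xe_k)\asymp w(a)\ \text{ for }0\le x\le u.\tag{8}$$

From each shell point, form the points $a+ie_k$ with $0\le i\le\sqrt u$ and $k$ dominant. By (8), any lattice point is produced at most $C$ times. All these points lie in a set
$$\mathcal B=\{a:|m-r^2|\le C\sqrt u,\ |G(a)-u|\le C\sqrt u\}.$$
Thus $A(r,u)\le Cu^{-1/2}\sum_{a\in\mathcal B}w(a)$.

We now compare this sum with an integral. On each unit cube concerned, $G$ varies by $O(\log u)$. Writing $x=zq$ with $z=\sum_kx_k$, we have
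$$w(a)\asymp\int_{a+[0,1)^K}\prod_kx_k^{-1/2}dx,\qquad\prod_kx_k^{-1/2}dx=z^{s-1/2}dz\,J(dq).\tag{9}$$
It follows that $A(r,u)\le Cu^{s-1/2}J\{|D-u/r^2|\le Cu^{-1/2}\}$. Since $u/r^2>\rho^2$, Lemma 3(i) completes the proof.

## APPENDIX B. PROOF OF THEOREM 1

The constant $\kappa$ is finite because $D(q)\asymp\|q-\boldsymbol\pi\|^2$, the simplex has dimension $2s$, and $\gamma>0$. Write $m_n$ and $G_n$ for the values of $m$ and $G$ at time $n$, and put $b=t(1/\theta)$. Fix an integer $r>2\gamma+2$. Choose a large $N_0$ such that every $n\ge N_0$ is regular and has $\rho t_n/2\ge r$.

*Step 1: Reduction to a window.* We use Lemma 1(i) and (3).

- Selection at some $N\le n\le\theta^{-1/2}$ requires $r$ occurrences, and has probability at most $\theta^{r/2}$.
- Selection at some $\theta^{-1/2}<n<\theta^{-1}$ requires $cb$ occurrences, and has probability at most $1/\lceil cb\rceil!$.
- By Lemma 2, selection after $\theta^{-5/4}$ has probability $O(\theta^{1.06\gamma})$.

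In the remaining window $\mathcal W=[\theta^{-1},\theta^{-5/4}]$ we have $n\theta\le n^{1/5}$. By (3), the probability that $m_n>n^{1/3}$ somewhere in $\mathcal W$ is smaller than every power of $\theta$. All these terms are negligible. It therefore suffices to evaluate $P_\theta(\tau<\infty)$, where
$$\tau=\inf\{n\in\mathcal W:m_n\le n^{1/3},\ T_n>t_n\}.$$

*Step 2: Change of measure.* Under $Q_q$, let the word occur in document $i$ independently with probability $\theta q_{Y_i}/\pi_{Y_i}$. For $n\in\mathcal W$ and $m_n\le n^{1/3}$, the log-likelihood ratio against $P_\theta$ is
$$\sum_ka_k\log\frac{q_k}{\pi_k}+\sum_k(n_k-a_k)\{\theta(1-q_k/\pi_k)+O(\theta^2)\}.$$
Since $\sum_k\pi_k(1-q_k/\pi_k)=0$, the second sum is $O(\theta n^{3/5}+n\theta^2)=O(\theta^{1/4})$, uniformly in $q$.

Let $M_n$ be the integral of the likelihood ratio against $D(q)^{\gamma-s}J(dq)$. Let $E^a$ denote expectation under the Dirichlet distribution with parameters $a_k+1/2$. Then
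$$M_n=\{1+o(1)\}\frac{\prod_k\pi_k^{-a_k}\Gamma(a_k+1/2)}{\Gamma(m+K/2)}\,E^aD^{\gamma-s}.$$
By Stirling's formula, the fraction is comparable to $m^{-s}e^{G}$ for all $m\ge1$. It is asymptotic to $(2\pi/m)^se^G$ as $\min_ka_k\to\infty$.

We have $E^a\|q-a/m\|^2\le C/m$. So when $G$ is large, $D(q)\asymp G/m$ with Dirichlet probability at least $1/2$. In that case
$$M_n\ge c\,e^{G_n}G_n^{\gamma-s}m_n^{-\gamma}.\tag{10}$$

Suppose next that $m\to\infty$ and $a/m$ tends to an interior point $q\ne\boldsymbol\pi$. The Dirichlet density with respect to $J$ is comparable to $m^s\exp\{-mD(a/m\|\cdot)\}$, so it tends to zero uniformly near $\boldsymbol\pi$. The function $D^{\gamma-s}$ is integrable there, and bounded and continuous elsewhere. Hence
$$M_n\sim(2\pi/m_n)^se^{G_n}D(q)^{\gamma-s}.\tag{11}$$

Put $Z=(2\pi)^se^bb^{\gamma-s}/M_\tau$ on $\{\tau<\infty\}$, and $Z=0$ otherwise. Changing measure on each event $\{\tau=n\}$ gives
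$$P_\theta(\tau<\infty)=(2\pi)^{-s}e^{-b}b^{s-\gamma}\int E_{Q_q}(Z)\,D(q)^{\gamma-s}J(dq).\tag{12}$$

*Step 3: Domination.* On $\mathcal W$ we have $t_n=b+\gamma\log(n\theta)+O(1)$ and $t_n\asymp b$. Lemma 1 gives $G_\tau\ge t_\tau-1$. Since $e^xx^{\gamma-s}$ increases for large $x$, (10) yields
$$Z\le C\sup_{n\ge1/\theta}\{m_n/(n\theta)\}^\gamma.$$
Under $Q_q$, the indicators are dominated by i.i.d. Bernoulli$(\theta/\rho)$ variables. For $e^2/\rho\le x\le1/\theta$ we have $\mathrm{kl}(x\theta,\theta/\rho)\ge x\theta$. By the maximal inequality preceding (4), $\sup_{n\ge1/\theta}m_n/(n\theta)$ exceeds any $x\ge e^2/\rho$ with probability at most $e^{-x}$. Thus $E_{Q_q}Z^2\le C$, uniformly in $q$ and small $\theta$.

It remains to show that $Z$ converges in law to $e^{-R_q}$ for almost every $q$.

*Step 4: The labels of the occurrences.* Fix an interior $q\ne\boldsymbol\pi$ whose walk is nonarithmetic. Constants may now depend on $q$. Put $\mu=D(q)$ and $H=\lceil2b/\mu\rceil$. By regularity and Kolmogorov's inequality,
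$$\sup\{|m_n/(n\theta)-1|:\rho b/(4\theta)\le n\le2H/\theta\}\to0\tag{13}$$
in $Q_q$-probability.

Let $V_1,V_2,\dots$ be the labels of the successive documents containing the word. Cover the times up to $2H/\theta$ by $O(b\theta^{-1/10})$ consecutive blocks of length $l=\lfloor\theta^{-9/10}\rfloor$. Each block contains $l\pi_k+O((b/\theta)^{3/5})$ documents of class $k$. It therefore contains exactly one occurrence, with label $k$, with probability $\theta lq_k+O(\theta^{1/5})$. It contains two or more with probability $O(\theta^{1/5})$.

Couple these blocks with i.i.d. blocks that contain one label $k$ with probability $\theta lq_k$ and are otherwise empty. The coupling fails with probability $O(b\theta^{1/10})$. By (13), the first $H$ occurrences fall in these blocks with probability tending to one. Hence the law of $(V_1,\dots,V_H)$ is within $o(1)$ of $q^{\otimes H}$ in total variation.

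*Step 5: The overshoot.* Let $\hat q_m$ be the empirical distribution of $V_1,\dots,V_m$. Put $U_m=mD(\hat q_m)-\gamma\log m=S_m+\xi_m$, where
$$S_m=\sum_{i\le m}\log\frac{q_{V_i}}{\pi_{V_i}},\qquad\xi_m=mD(\hat q_m\|q)-\gamma\log m.$$

We use the nonlinear renewal theorem ([14]; [19, Theorem 4.1]). Let $S_m$ be a nonarithmetic random walk with drift $\mu\in(0,\infty)$, and let $\xi_m$ depend only on the first $m$ observations. Assume that $\max_{i\le m}|\xi_i|/m\to0$ in probability. Assume also that for each $\varepsilon>0$ there is a $\delta>0$ with
$$P\Big(\max_{0\le i\le\delta m}|\xi_{m+i}-\xi_m|\ge\varepsilon\Big)<\varepsilon\quad\text{for all }m.$$
Then the overshoot of $S_m+\xi_m$ over a high level has the same limit law as that of $S_m$.

For i.i.d. labels, Taylor's formula and the law of the iterated logarithm give, almost surely,
$$mD(\hat q_m\|q)=\frac m2\sum_k\frac{(\hat q_{mk}-q_k)^2}{q_k}+o(1)=O(\log\log m).$$
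This verifies the first assumption, and Kolmogorov's inequality verifies the second.

Fix $\varepsilon>0$, and let $\sigma$ be the first $m$ with $U_m>b-\varepsilon$. For i.i.d. labels, $\sigma/b\to1/\mu$ in probability and $U_\sigma-b$ converges in law to $R_q-\varepsilon$. By Step 4, the same holds under $Q_q$. Also $\sigma\ge\rho b/2$, because $U_m\le m/(2\rho)$.

Consider all $n$ with $\rho b/2\le m_n\le H$. By (13) and Step 4, with probability tending to one they all lie in $\mathcal W$ and satisfy $m_n\le n^{1/3}$. Uniformly over these $n$, we have $n\theta/m_n\to1$ and $\hat q_{m_n}\to q$ in probability. In particular, truncation is inactive. Lemma 1(ii) then gives, uniformly,
$$T_n-t_n=U_{m_n}-b+o_P(1).$$
By Lemma 1(i), no selection occurs in $\mathcal W$ while $m_n<\rho b/2$. Hence, outside an event of vanishing probability, $U_\sigma>b+\varepsilon$ implies that $\tau$ is the time of the $\sigma$th occurrence. In that case (11) gives
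$$Z=\{1+o_P(1)\}(\sigma\mu/b)^{s-\gamma}e^{-(U_\sigma-b)}.$$
The event $U_\sigma>b+\varepsilon$ has limiting probability $P(R_q>2\varepsilon)$. Letting $\varepsilon\to0$ shows that $Z$ converges in law to $e^{-R_q}$.

By Step 3, $E_{Q_q}Z\to\nu(q)$ boundedly. Finally, $e^{-b}b^{s-\gamma}\sim\gamma^{s-\gamma}\theta^\gamma\{\log(1/\theta)\}^{s-\gamma-\beta}$, so the theorem follows from (12).

## APPENDIX C. PROOFS OF THEOREM 2 AND COROLLARY 1

Condition on the labels. Suppose that $\Sigma<\infty$. Then only finitely many irrelevant words have $\theta_j$ above any given positive level. By Theorem 1 and the first Borel–Cantelli lemma, only finitely many irrelevant words are ever selected after $N_0$. By Lemma 2, each of them is selected only finitely often. For a relevant word, $\hat I_j\to I_j>0$ almost surely. This proves (i).

For (ii), suppose first that $\theta_j\to0$ along the irrelevant words. These words are independent given the labels. For each $N\ge N_0$, Theorem 1 and the second Borel–Cantelli lemma show that some irrelevant word is selected at a time $n\ge N$.

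Otherwise, infinitely many irrelevant words have $\theta_j$ in a compact subset of $(0,1)$. For each $n$, one of them almost surely occurs in exactly the class 1 documents among the first $n$. By Pinsker's inequality, both versions of its statistic are at least $cn$ for large $n$. This proves (ii).

For the corollary, let $F(\theta)$ be the summand in $\Sigma$. Under the stated conditions on $(\gamma,\beta)$, $F(\theta)\le C\theta$, so (i) applies. In all other cases $F(\theta)/\theta\to\infty$ as $\theta\to0$. Choose $x_i\le2^{-i}$ with $F(x_i)\ge2^ix_i$, and take $\lceil2^{-i}/x_i\rceil$ independent irrelevant words of probability $x_i$ for each $i\ge1$. Then $\sum_j\theta_j<\infty$ and $\Sigma=\infty$, so (ii) applies.

For the threshold (2), $F(\theta)=\theta$. Under the NB assumption, the Borel–Cantelli lemmas show that $\sum_j\theta_j<\infty$ is equivalent to almost sure finiteness of documents.

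## APPENDIX D. PROOF OF THEOREM 3

Write $t=t_n$. The upper bound is equivalent to
$$P_\theta(T_n>t)\le C(\zeta/t)\psi(t)e^{-t}.\tag{14}$$
For $\zeta\ge t^{K+1}$, this follows from Lemma 2, since $\psi(t)\ge1/t$. For $\zeta\le1$, Lemma 1(i) and (3) give the smaller bound $\zeta/\lceil\rho t/2\rceil!$.

Let $1<\zeta<t^{K+1}$. By (3), the event $m>n^{1/3}$ is negligible. On its complement, selection implies $G(a)>t-1$, and hence $m\ge\rho t$. By Lemmas 1(iii) and 4, the probability is at most
$$C\sum_{i\ge0}\psi(t-1+i)e^{-t-i}\sum_{r:(r+1)^2\ge\rho t}\exp\{-\operatorname{dist}(\sqrt\zeta,[r,r+1])^2\}.$$
The sum over $i$ is $O(\psi(t)e^{-t})$. The sum over $r$ is always bounded, and is $O(e^{-ct})$ when $\zeta\le\rho t/4$. In either case it is $O(\zeta/t)$, which proves (14).

For the lower bound, take $d^*$ from Lemma 3(ii), $\delta=t^{-1/2}$ and $\zeta=t/d^*$. Consider the points $x=zq$, where $q$ lies in the set of Lemma 3(ii) and
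$$\zeta-2B\sqrt t\le z\le\zeta-B\sqrt t.$$
If the constant $B$ is large enough, their integer parts $a$ satisfy
$$t-C\sqrt t\le G(a)\le t,\qquad|m-\zeta|\le C\sqrt t,\qquad\min_ka_k\ge1.$$
By (9), these lattice points have total $w$-weight at least $ct^s\omega(\delta)$.

From each of them, increase a dominant coordinate until $G$ first exceeds $t+1$. By (8), this takes $O(\sqrt t)$ steps, changes the weight by a bounded factor, and ends with $G\le t+C$. Each endpoint arises from $O(\sqrt t)$ starting points. The endpoints therefore have total weight at least $ct^{s-1/2}\omega(\delta)\ge c\psi(t)$.

At every endpoint, $h(m)\le C$ and truncation is inactive, and $T_n>t$ by Lemma 1(ii). Lemma 1(iii) now gives $P_{\theta_n^*}(T_n>t)\ge c\psi(t)e^{-t}$, as required.

## APPENDIX E. PROOFS OF THEOREM 4 AND PROPOSITION 1

We may condition on labels for which $n$ is regular. By Theorem 3, the expected number of irrelevant words selected is at most $CL_n/\ell_n$. This proves the first claim of Theorem 4(i).

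For the second claim, put $v(x)=(\sqrt x,\sqrt{1-x})$ and $\Delta_j=\max_{k,l}\|v(\theta_{kj})-v(\theta_{lj})\|$. The ratios $\theta_{kj}/\theta_j$ and $(1-\theta_{kj})/(1-\theta_j)$ are at most $1/\pi_k$. Bounding divergence by chi-square therefore gives
$$\mathrm{kl}(\theta_{kj},\theta_j)\le C\|v(\theta_{kj})-v(\theta_j)\|^2\le C\Delta_j^2,$$
so $I_j\le C\Delta_j^2$. In the other direction, $\mathrm{kl}(x,y)\ge\|v(x)-v(y)\|^2$ for all $x,y$.

Truncation moves $v(\hat\theta_{kj})$ by at most $\sqrt{2/n_k}$. By (4), with probability at least $1-2K/n$,
$$\max_{k,\ j\in\mathcal M_T}\|v(\hat\theta_{kj})-v(\theta_{kj})\|^2\le C\log(nd_0)/n.$$
On this event, the signal condition makes the empirical version of $\Delta_j$ at least $\Delta_j/2$ for large $n$. Hence $n\hat I_j\ge\rho n\Delta_j^2/8\ge cnI_j>t_n$ for every $j\in\mathcal M_T$.

For Theorem 4(ii), take $\lfloor B_n/\theta_n^*\rfloor$ independent irrelevant words of probability $\theta_n^*$. Each is selected with probability at least $c\theta_n^*/\ell_n$, and $\theta_n^*/\ell_n\to0$. Independence gives the stated bound.

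For Proposition 1, choose $A$ with $(K-1)/\chi^2(q)<A<1/D(q)$, and put $\zeta=A\log n$. By Lemma 1(iii), the count vector $\lfloor\zeta q\rfloor$ has probability $n^{-AD(q)+o(1)}$. Its Pearson statistic is asymptotic to $A\chi^2(q)\log n$, which exceeds the threshold. Among $\lfloor n/\zeta\rfloor$ independent irrelevant words of probability $\zeta/n$, this vector therefore occurs with probability tending to one.

To check the hypothesis for $K=3$, assume that $\pi_1\le1/3$. Let $q_1=\pi_1+x$, and rescale the other coordinates proportionally. Then
$$2D(q)-\chi^2(q)=-\frac{(1-2\pi_1)x^3}{3\pi_1^2(1-\pi_1)^2}+O(x^4),$$
which is negative for small $x>0$. For general $K$, the choice $q=e_1$ works whenever $(K-1)\log(1/\pi_1)<1/\pi_1-1$.
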